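# Nonlinear Causal Depropagation: Full-Rank Instruments Generically Identify the Core of a Stable Latent Feedback Graph, Even from One Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which latent causal graphs additive instruments can distinguish when mechanisms and measurements are nonparametric. The graph may contain cycles, each instrument may act on every latent variable and every measurement, and there may be only one scalar measurement. We assume smooth Lipschitz mechanisms with stable feedback, and exogenous instruments with full support and a full-rank effect on the latent equations. The additive disturbances have an unknown joint law with light tails and a nowhere-vanishing characteristic function. Every graph has a *core*, found by comparing parent sets, and two graphs generate the same laws exactly when their cores agree. For mechanisms that are generic in the sense of Baire, $P(X,W)$ identifies the latent dimension and the core. The core is the unique compatible graph with lexicographically smallest in-degrees. A necessary and sufficient graphical condition tells which of its variables are identified up to location and scale.

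## 1 Introduction

Causal representation learning (CRL) seeks hidden variables $Z$ and their causal graph from measurements $X$. Anonymous (2026) proposed to supervise this task with instruments $W$ of unknown target, such as genotypes. In their linear model, the instruments reveal total effects. A peeling step, called *causal depropagation*, then separates direct loadings from effects passed through the graph. Their theorem needs an acyclic graph, single-target instruments, at least as many measurements as latent variables, and three conditions ensuring that peeling succeeds.

The underlying question is how much of a hidden system is determined by its response to shifts. We answer it for the model

$$Z_v=f_v(Z_{P_v})+\gamma_v^{\mathsf T}W+\varepsilon_v . \tag{1}$$

Here $v$ ranges over latent nodes and measurements, $P_v$ is the set of latent parents of $v$, and $Z_i=X_i$ for a measurement $i$. The number of latent variables, the graph, the functions $f_v$, the vectors $\gamma_v$ and the joint law of $\varepsilon$ are all unknown.

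One obstruction is immediate. If every child of $j$ also receives all parents of $j$, the children can compute $f_j$ themselves, and the edges into $j$ can be erased. Call an edge $j\to c$ *revealing* if $P_j\not\subseteq P_c$. Call a node *visible* if it is a measurement or has a directed path of revealing edges to a measurement. The *core* $G^\circ$ of a graph $G$ is obtained by deleting all edges into invisible nodes. We prove that, generically, these are the only edges lost.

Our contributions, under the assumptions of Section 2, are:

- **A complete classification of graphs.** Two graphs, cyclic or not, generate the same laws if and only if their cores are isomorphic. One generic law determines the core.
- **Identification without valid instruments or injective measurements.** We need no single-target instrument, exclusion restriction, degree bound or pure measurement. One measurement can identify a feedback network of any size, given enough instruments to cover it.
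- **An exact criterion for the variables.** We characterize the variables that all minimal representations recover up to location and scale.
- **Nonlinear depropagation.** Parent sets are recovered from the differential equations satisfied by perturbations of the response to $W$. For an acyclic core, the noise-free response near one generic point suffices.

## 2 Problem Setup

The nodes are $V=[d]\sqcup O$, where $O$ is a nonempty set of measurements. We observe $X=Z_O$ and $W\in\mathbb R^K$. Let $\Gamma$ have rows $\gamma_v^{\mathsf T}$. A *model* is a system (1) satisfying:

(A1) *Graph:* there are no self-loops. Each measurement has at least one parent and no children. Each latent node has a directed path to a measurement.

(A2) *Stability:* each $f_v$ is $C^\infty$ with bounded first derivatives. The $d\times d$ matrix $\bar B_{ja}=\sup|\partial_af_j|$ has spectral radius below one.

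(A3) *Coverage:* the latent block $\Gamma_{[d]}$ has rank $d$.

(A4) *Exogeneity:* $W$ has support $\mathbb R^K$ and is independent of $\varepsilon$. The vector $\varepsilon$ has mean zero, a finite exponential moment, and a characteristic function without zeros.

The mechanism of a root is a constant. The spectral condition is automatic for acyclic graphs. The coordinates of $\varepsilon$ may be dependent, so hidden confounding is allowed. If all models under comparison have nondegenerate Gaussian disturbances, it suffices that the support of $W$ has nonempty interior.

By (A2), the latent mechanisms form a contraction in a weighted maximum norm. Hence $z\mapsto z-f_{[d]}(z)$ is a bi-Lipschitz diffeomorphism, and likewise for each subsystem. Solving (1) gives $X=F(\Gamma W+\varepsilon)$ with $F$ smooth and Lipschitz. We call $\Theta(w)=F(\Gamma w)$ the *response surface*. It generally differs from $\mathbb E[X\mid W=w]$.

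**Genericity.** A point $z\in\mathbb R^d$ is *free* if the numbers $\partial^\alpha f_v(z_{P_v})$, over all $v$ and all nonzero $\alpha\in\mathbb N^{P_v}$, are algebraically independent over $\mathbb Q$. An array of edge weights $\lambda$ is an *asymptotic slope* if, along some sequence $z^n\in\mathbb R^d$, we have $\partial_af_v(z^n+\cdot)\to\lambda_{va}$ locally uniformly for every edge $a\to v$. The mechanisms are *generic* if:

(G1) Free points are dense.

(G2) The set of asymptotic slopes contains $0$ and lies in no proper algebraic subset of the space of edge weights.

Both conditions hold outside a meager set (Lemma 5). They are imposed only on the data-generating model, except where stated.

**Comparing graphs.** An isomorphism, written $\cong$, may relabel latent nodes but fixes measurements. Let $n_r(G)$ count the nodes of in-degree $r$, including measurements. The *profile* of $G$ is $(n_r(G))_{r\ge1}$. Of two profiles, the smaller is the one with fewer nodes at the largest $r$ where they differ. Some such preference is necessary, because every law is also generated by a graph in which all latent nodes are roots that feed all measurements.

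## 3 Identification

### 3.1 Instruments identify the response surface

**Proposition 1 (Removing the disturbances).** *Suppose that a model satisfies (G2) and a second model generates the same $P(X,W)$. Then their response surfaces are equal.*

The proof is in Appendix A.2. Along an asymptotic slope, the experiment converges to a location family, which reveals a projection of the disturbance law. These projections determine that law, and deconvolution gives $\Theta$.

### 3.2 Exact characterization of nonlinear depropagation

Every model on $G$ can be rewritten as a *core model* on $G^\circ$ with the same $(X,W)$ (Lemma 6). Its variables are $Z_j^\circ=Z_j$ for visible $j$ and $Z_j^\circ=\gamma_j^{\mathsf T}W+\varepsilon_j$ otherwise. At a free point, no further simplification is possible.

**Theorem 2 (Local depropagation).** *Consider a model on $G=G^\circ$ whose noise-free latent solution at $w_0$ is a free point. Let a second model, on $G'$, have the same response surface near $w_0$. Then the profile of $G'$ is at least that of $G$. If the profiles are equal and $G$ is acyclic, then $G'\cong G$.*

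*Proof sketch.* Perturbing $f_v$ changes $\Theta$, to first order, by the total effect of $v$ times an arbitrary function of $z_{P_v}$. At a free point, any competing model must reproduce all these perturbations. We show that each non-root $v$ leaves a separate trace in the differential equations they satisfy, namely the subspace spanned by the $dz_a$ with $a\in P_v$. This is proved by peeling along revealing edges. A multiplicity count then forces a minimal competitor to have the same subspaces. Appendices A.3–A.6 give the proof. □

For the main theorem, take parent sets in $G^\circ$ and put

$$Q_j=\bigcap_{c:\,j\in P_c}P_c .$$

This is the set of latent nodes that feed every child of $j$, and it contains $j$. A latent node $b\ne j$ *interferes* with $j$ if one of the following holds:

(a) $b\in P_j\cap Q_j$;

(b) $b\in Q_j$, and $P_b\subseteq P_j$ or $P_b\subseteq Q_j$;

(c) $b\in P_j$ and $\varnothing\ne P_b\subseteq Q_j$.

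**Theorem 3 (Identification of the causal representation).** *Let $P(X,W)$ be generated under (A1)–(A4) by generic mechanisms on $G$. Consider any model satisfying (A1)–(A4), on any graph $G'$, that generates the same law.*

1. *The profile of $G'$ is at least that of $G^\circ$, with equality if and only if $G'\cong G^\circ$.*
2. *In the case of equality, after relabeling, the two models can be realized on one probability space with the same $(X,W)$ and with $Z'=T(Z^\circ)$. Here $T$ is a diffeomorphism and $T_j$ depends only on the coordinates in $Q_j$.*
3. *The function $T_j$ is an affine function of coordinate $j$ for every such model if and only if no node interferes with $j$.*

In particular, $Q_j=\{j\}$ identifies $Z_j^\circ$ up to a monotone transformation.

**Corollary 4 (Classification).** *Let $G$ and $G'$ satisfy (A1), with the same measurements and at most $K$ latent nodes each. They generate the same set of laws under (A2)–(A4) if and only if their cores are isomorphic. If a generic model on $G$ and a generic model on $G'$ have the same law, then their cores are isomorphic.*

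The last statement uses no preference for simple graphs. Both results are proved in Appendix A.7.

### 3.3 Worked examples: one measurement of a large system

**A feedback ring.** Let $d\ge3$ and $P_j=\{j-1,j-2\}$, with indices modulo $d$. Let the only measurement have parent set $\{1\}$. Every edge is revealing, $Q_j=\{j\}$, and no node interferes with another. For generic mechanisms, the law of this scalar and $W$ identifies $d$, all $2d$ latent edges, and every latent variable up to location and scale. With linear mechanisms, a single latent variable would reproduce the law.

**A chain.** The example of Anonymous (2026) is $1\to2\to3$ with six measurements, each loading on two nodes. In the nonlinear model, one measurement with parents $\{1,3\}$ already makes the graph its own core. If that measurement instead has parents $\{1,2,3\}$, the core has no latent edges.

**Why cycles need a global argument.** Consider a cycle $Z_j=f_j(Z_{j-1})+U_j$, where $U_j=\gamma_j^{\mathsf T}W+\varepsilon_j$. The variables $Z_j'=-f_j(Z_{j-1})$ locally satisfy $Z_j'=-f_{j+1}^{-1}(-Z'_{j+1})+U_j$, which reverses the cycle. Our proof excludes such reversals by using the zero slope in (G2).

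## 4 Related Work

**Instrumental-variable CRL.** The supervision regime and the idea of depropagation are due to Anonymous (2026). Ni (2026) identifies a linear acyclic model under a support-separation condition and gives a consistent estimator under further conditions. Multi-target instruments are allowed there when a known single-target subset covers the latent variables. Both papers require loadings of full column rank. Our results do not contain theirs, since linear mechanisms are not generic and we require independence where they require zero covariance.

**Interventional CRL.** Pure shifts cannot identify the graph under unrestricted mixing (Buchholz et al., 2023). This agrees with our classification, since the core has no latent edges when every measurement depends on every latent variable. Saengkyongam et al. (2024) use linear actions and injective mixing to identify the latent vector up to an affine map. Jin & Syrgkanis (2024), Varici et al. (2025) and Ng et al. (2025) recover acyclic graphs from changing mechanisms and injective measurements. Condition (a) is their surrounding-parent ambiguity, with measurements counted as children. Adams et al. (2021) give exact graphical conditions for linear acyclic models with hidden variables. Cycle reversal is familiar from linear models (Lacerda et al., 2008).

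**Networks and superpositions.** Vizuete & Hendrickx (2024) show that measuring sinks can identify nonlinear edge functions. They assume a known graph, known excitations, and exact input–output maps. Vlačić & Bölcskei (2019) identify neural networks with a prescribed activation. Farhoodi et al. (2019) and Filom et al. (2020) study the differential constraints that a fixed architecture imposes. Counting Taylor coefficients to rule out superpositions goes back to Hilbert (1902), and Lemma 9 refines that idea.

**Tools.** We borrow the use of field derivations to exploit transcendence from Ax (1971), and the linearization of differential fields from Johnson (1969). Proposition 1 is a Berkson-error problem, which Schennach (2013) treats using an additional observed variable. Our moment step is a Cramér–Wold argument (Cuesta-Albertos et al., 2007).

## 5 Discussion

With generic nonlinear mechanisms and full coverage, identifiability depends on how parent sets nest. The number of measurements matters only through those sets, and the instruments' targets do not matter at all.

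The results concern population laws, and we give no estimator or rate. Coverage requires $K\ge d$. Condition (G1) excludes polynomial mechanisms and mechanisms that are additive across several parents. Condition (G2) concerns behavior at infinity, and although it is topologically generic, familiar parametric families can violate it. It is used only to remove the disturbances and to orient cycles. Weakening (G2), and allowing disturbances outside the span of the instruments, remain open.

## A Theory and Proofs

### A.1 Genericity and the core model

**Lemma 5.** *Fix positive edge bounds $\beta_{va}$ whose latent block has spectral radius below one. Among smooth tuples with $|\partial_af_v|\le\beta_{va}$, with the topology of local uniform convergence of all derivatives, the generic tuples contain a dense $G_\delta$ set.*

*Proof.* The space is closed in a Fréchet space, so Baire's theorem applies. Scaling shows that the tuples with $\sup|\partial_af_v|<\beta_{va}$ on every edge are dense. Call these *strict*.

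Fix a rational point and a nonzero rational polynomial in the derivatives at that point. Its nonvanishing is an open condition. It is also dense, because compactly supported perturbations of a strict tuple realize all small changes of finitely many derivatives. A countable intersection gives (G1).

Next fix an integer $n$ and a rational $\lambda$ with $|\lambda_{va}|<\beta_{va}$. Consider the open condition that all $|\partial_af_v-\lambda_{va}|<1/n$ on some closed ball of radius $n$ in $\mathbb R^d$. Given a strict tuple, replace $f_v$ by

$$\chi_v f_v+(1-\chi_v)\sum_a\lambda_{va}z_a .$$

Here $\chi_v:\mathbb R^{P_v}\to[0,1]$ is smooth and compactly supported, equals one on a large ball, and satisfies $|\nabla\chi_v|\le\eta/(1+|z|)$. Such cutoffs exist for every $\eta>0$. Since $f_v$ grows at most linearly, the bounds are preserved for small $\eta$. The new tuple has slope $\lambda$ on large balls around distant multiples of $(1,\dots,1)$. So the condition is dense, and a countable intersection gives (G2). □

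**Lemma 6.** *Every model on $G$ has a core model with the same $\Gamma$, $\varepsilon$ and $F$, and $(G^\circ)^\circ=G^\circ$. The change of latent variables is a diffeomorphism that maps free points to free points. If $0$ is an asymptotic slope, all first derivatives of the core mechanisms tend to zero along some sequence of points.*

*Proof.* Let $H$ be the set of invisible nodes and let $c$ be visible. If $j\in H\cap P_c$, the edge $j\to c$ is not revealing, so $P_j\subseteq P_c$. Replacing $z_j$ by $z_j-f_j(z_{P_j})$ for all such $j$ therefore defines a bi-Lipschitz diffeomorphism $\psi_c$ of $\mathbb R^{P_c}$. Set $f_c^\circ=f_c\circ\psi_c^{-1}$, and $f_j^\circ=0$ for $j\in H$. Then $Z^\circ$ solves (1) on $G^\circ$.

Revealing paths to measurements survive in $G^\circ$, so $(G^\circ)^\circ=G^\circ$. Every latent node $a$ has a visible child. Indeed, follow a path from $a$ to the first later visible node $c$, and apply $P_j\subseteq P_c$ backward along it. This gives (A1).

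For (A2), choose $s>0$ with $\bar Bs<s$ and let $J=[d]\setminus H$. The new derivative bounds on $J$ are at most

$$\bar B_{JJ}+\bar B_{JH}(I-\bar B_{HH})^{-1}\bar B_{HJ}.$$

This matrix maps $s_J$ strictly below $s_J$, and the nodes of $H$ are now roots.

Up to any fixed order, the positive-order Taylor coefficients of $f_c^\circ$ are an invertible linear transformation of those of $f_c$. The entries of this transformation lie in the field generated by the derivatives of the $f_j$ with $j\in H$. Algebraic independence is therefore preserved. The last assertion follows from the chain rule. □

### A.2 Proof of Proposition 1

Define $A(w,y)=\Gamma w+(0,y)$ from $\mathbb R^K\times\mathbb R^O$ to $\mathbb R^V$. It is onto by (A3), so it has a linear right inverse $A^+$. Put $\xi=A^+\varepsilon$ and $\Phi=F\circ A$, so that $\Phi(w,y)=\Theta(w)+y$. Primes denote the second model. Equality of the laws and continuity give

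$$\Phi(x+\xi)\overset d=\Phi'(x+\xi')\qquad\text{for every }x=(w,y). \tag{2}$$

In the Gaussian variant, expectations of bounded functions of either side are analytic in $w$, so an open set of $w$ suffices for (2).

Let $\mathcal S'\varphi(x)=\mathbb E\varphi(x+\xi')$. Wiener's Tauberian theorem states that convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$ (Rudin, 1991, Chapter 9). After a further convolution with a Gaussian density, it shows that $\mathcal S'$ is injective on bounded continuous functions.

Fix an asymptotic slope $\lambda$ with sequence $z^n$. Choose $x^n$ so that the input $Ax^n$ has latent solution $z^n$. Regard $\lambda$ as a $V\times V$ matrix, and let $L_\lambda$ consist of the rows $O$ of $(I-\lambda)^{-1}$. The Jacobians converge, so locally uniformly

$$\Phi(x^n+x)-\Phi(x^n)\longrightarrow L_\lambda Ax .$$

The functions $\Phi'(x^n+\cdot)-\Phi(x^n)$ are uniformly Lipschitz. Taking means in (2) shows that they are bounded at $0$. A subsequence therefore converges locally uniformly to some $\Psi$.

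For $t\in\mathbb R^O$ and $\omega=L_\lambda^{\mathsf T}t$, the limit of (2) gives $\mathcal S'(e^{it\cdot\Psi})(x)=e^{i\omega\cdot Ax}\,\mathbb Ee^{i\omega\cdot\varepsilon}$. By injectivity,

$$e^{it\cdot\Psi(x)}=e^{i\omega\cdot Ax}\,\frac{\mathbb Ee^{i\omega\cdot\varepsilon}}{\mathbb Ee^{i\omega\cdot A\xi'}} .$$

At $x=0$ this says $L_\lambda\varepsilon\overset d=L_\lambda A\xi'+\Psi(0)$. Both disturbances are centered, so $\Psi(0)=0$. Hence, for all $m$,

$$\mathbb E(\omega\cdot\varepsilon)^m=\mathbb E(\omega\cdot A\xi')^m. \tag{3}$$

Both sides are rational in $\lambda$. By (G2), (3) holds for all edge weights with $I-\lambda$ invertible.

For each latent $a$, keep only the first edge $a\to c$ of one shortest path to $O$. For weights supported on these edges, $\omega_O=t$ and $\omega_a=\lambda_{ca}\omega_c$. Every $\omega$ with nonzero entries arises in this way. So all mixed moments of $\varepsilon$ and $A\xi'$ agree, and the exponential moment gives

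$$\varepsilon\overset d=A\xi'. \tag{4}$$

Now (2) reads $\mathcal S'(\varphi\circ\Phi)=\mathcal S'(\varphi\circ\Phi')$ for every bounded continuous $\varphi$. Thus $\Phi=\Phi'$. □

### A.3 Variations and characteristic varieties

Through Appendix A.6 we work under the hypotheses of the first assertion of Theorem 2. Cycles are allowed.

**Formal coordinates.** Complete the latent rows of $\Gamma$ to linear coordinates $u_1,\dots,u_K$, centered at $w_0$. Treat the indices $a>d$ as isolated roots. Subtract the true direct effects $\gamma_i^{\mathsf T}w$ from the measurements of both models. Replace all functions by Taylor series and drop constant terms. In $\mathbb R[[u]]$, for latent $j$, measurements $i$, and all nodes $v$ of $G'$,

$$z_j=f_j(z_{P_j})+u_j,\qquad z_i=f_i(z_{P_i})=z_i',\qquad z_v'=f_v'(z'_{\mathrm{pa}'(v)})+\ell_v(u), \tag{5}$$

where each $\ell_v$ is linear. The series $z_1,\dots,z_K$ are formal coordinates. The latent $z_k'$ form part of a coordinate system, by (A2) and (A3).

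Let $\mathbb F$ be the fraction field of $\mathbb R[[u]]$, and let $\mathcal D$ be the ring of linear differential operators in $u$ with coefficients in $\mathbb F$. Write $\partial_e=\partial/\partial z_e\in\mathcal D$. For $S\subseteq[K]$, let $\langle S\rangle$ be the $\mathbb F$-span of the $dz_a$ with $a\in S$.

**Standard facts.** The order filtration of $\mathcal D$ has as its graded ring the polynomial ring on the covector space spanned by the $du_a$. In particular, $\mathcal D$ is Noetherian. For a finitely generated left module $M$, the *characteristic variety* $\operatorname{Ch}M$ is the support of $\operatorname{gr}M$ for a good filtration.

If $\dim\operatorname{Ch}M\le r$ and $\Sigma$ is an $r$-dimensional subspace, then $\operatorname{mult}_\Sigma M$ is the length of $\operatorname{gr}M$ localized at $\Sigma$. It is positive exactly when $\Sigma\subseteq\operatorname{Ch}M$. Neither notion depends on the filtration. In a short exact sequence, the middle variety is the union of the outer ones, and multiplicities add. These facts hold over any differential coefficient field (Hotta et al., 2008, Appendix D).

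The graded module of $\mathcal D_S=\mathcal D/\sum_{e\notin S}\mathcal D\partial_e$ is the coordinate ring of $\langle S\rangle$, an integral domain. The graded module of a nonzero submodule is a nonzero ideal in this domain. This has two consequences.

(F1) Every nonzero submodule of $\mathcal D_S$ has characteristic variety $\langle S\rangle$, with multiplicity one.

(F2) For a submodule of a finite direct sum of modules $\mathcal D_S$, the characteristic variety is the union of the $\langle S\rangle$ over the summands onto which it projects nontrivially.

**Variations.** Let $\Delta$ be the set of derivations of the field $\mathbb R$ over $\mathbb Q$. It is closed under commutators. Each $\delta\in\Delta$ acts coefficientwise on power series. Its action on $\mathbb R[[u]]$ extends to $\mathbb F$ and commutes with each $\partial/\partial u_a$.

For $y\in\mathbb F$, let $\dot y$ be the function $\delta\mapsto\delta y$. It belongs to the $\mathcal D$-module $\mathbb F^\Delta$, on which operators act pointwise. Define $h_v(\delta)=(\delta f_v)(z_{P_v})$ and $g_{va}=\partial_af_v(z_{P_v})$. The chain rule gives

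$$\dot z_v=h_v+\sum_{a\in P_v}g_{va}\dot z_a . \tag{6}$$

Every principal submatrix of $I-g$ is invertible, by (A2).

A derivation may be prescribed arbitrarily on a transcendence basis. Since the base point is free, $(\delta f_v)_v$ ranges over all tuples of series without constant terms. A nonzero operator $D$ in the $\partial_a$, $a\in P_v$, cannot annihilate all such series in $z_{P_v}$. Otherwise the nonzero operator $D\circ z_a$ would annihilate all polynomials in $z_{P_v}$.

It follows that the modules $M_v=\mathcal Dh_v$ form a direct sum $M$, with $M_v\cong\mathcal D_{P_v}$ for non-roots and $M_v=0$ for roots. By (6), all $\dot z_v$ lie in $M$. Define

$$N=\sum_{i\in O}\mathcal D\dot z_i\subseteq M,$$

and let $\zeta_v$ be the class of $\dot z_v$ in $M/N$. Thus $\zeta_i=0$ for $i\in O$.

Say that $x\in M/N$ *depends only on* $S$ if $\partial_ex=0$ for all $e\notin S$. In that case $\operatorname{Ch}(\mathcal Dx)\subseteq\langle S\rangle$. Call $S$ *closed* if every $\zeta_b$ with $b\in S$ depends only on $S$.

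**Lemma 7 (Maximal parent sets are closed).** *Let $x=\sum_ax_a\in N$ with $x_a\in M_a$. Every inclusion-maximal member of $\{P_a:x_a\ne0\}$ is closed.*

*Proof.* Let $S$ be such a member. The set $\mathbb F_0=\{y\in\mathbb F:\dot y\in N\}$ is a subfield that contains the measurements $z_i$ and is stable under each $\partial/\partial u_a$. It is algebraically closed in $\mathbb F$, because an element $y$ with minimal polynomial $q$ over $\mathbb F_0$ satisfies $q'(y)\dot y\in N$.

*Step 1: $N$ is defined over $\mathbb F_0$.* The $\dot y$ with $y\in\mathbb F_0$ span $N$ over $\mathbb F$. Suppose that $\dot y_0=\sum_{k=1}^na_k\dot y_k$, where all $y_k\in\mathbb F_0$ and $\dot y_1,\dots,\dot y_n$ are independent. Evaluate this relation at $\delta_2$ and apply $\delta_1$. Subtract the same identity with the roles exchanged, and then subtract the relation at $[\delta_1,\delta_2]$. As functions of $\delta_1$, we obtain

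$$\sum_k(\delta_2y_k)\,\dot a_k=\sum_k(\delta_2a_k)\,\dot y_k\in N .$$

By independence, the vectors $(\delta_2y_k)_k$ span $\mathbb F^n$. So each $a_k$ lies in $\mathbb F_0$. Therefore $N=\mathbb F\otimes_{\mathbb F_0}N_0$, where $N_0$ is the $\mathbb F_0$-span of the $\dot y$ with $y\in\mathbb F_0$. This span is stable under each $\partial/\partial u_a$.

*Step 2: $\langle S\rangle$ is defined over $\mathbb F_0$.* In characteristic zero, relative algebraic closedness implies that $\mathbb F\otimes_{\mathbb F_0}\mathbb F$ is a domain (Lang, 2002, VIII, §4). Let $\mathbb L$ be its fraction field, with the derivations extended by the product rule. Let $\iota_1,\iota_2:\mathbb F\to\mathbb L$ be the two embeddings.

By Step 1, extending $N$ along either embedding gives the same differential module $\mathbb L\otimes_{\mathbb F_0}N_0$. Let $Y$ be its submodule generated by the image of $x$ under the second extension. By (F2) for $\iota_2$, the subspace $\iota_2\langle S\rangle$ is an irreducible component of $\operatorname{Ch}Y$. By (F2) for $\iota_1$, it equals some $\iota_1\langle P_a\rangle$.

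Compare reduced row echelon bases in the coordinates $du$. Each entry $t$ of the basis of $\langle S\rangle$ satisfies $1\otimes t=t'\otimes1$ for some $t'$. This forces $t\in\mathbb F_0$.

*Step 3: $S$ is closed.* Let $\omega_k$ be that basis. For $b\in S$, write $dz_b=\sum_k\mu_k\omega_k$. Take variations and evaluate on $\partial_e$ with $e\notin S$. Since $\omega_k(\partial_e)=0$, we get $\partial_e\dot z_b=\sum_k\mu_k\dot\omega_k(\partial_e)\in N$. □

### A.4 Peeling along revealing edges

**Lemma 8.** *Every $P_v$ is closed, and $N\cap M_v\ne0$ for every non-root $v$.*

*Proof.* The set $[K]$ is closed, and so is any intersection of closed sets. Each $S$ therefore has a smallest closed superset $\operatorname{cl}S$. By (6),

$$\zeta_v\text{ depends only on }\operatorname{cl}P_v. \tag{7}$$

Call $j$ *exposed* if $\partial_e\zeta_j=0$ for some $e\in P_j$. Every measurement is exposed. So is the tail of a revealing edge $j\to c$ with $P_c$ closed.

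Suppose that some parent set is not closed. Its node is not a root, so it has a revealing path to $O$. The last node on this path whose parent set is not closed is exposed. Among all exposed nodes whose parent set is not closed, choose $j$ with $R=\operatorname{cl}P_j$ maximal. Put

$$R_{\rm in}=\{a\in R:P_a\subseteq R\}\cup\{j\},\qquad R_{\rm out}=R\setminus R_{\rm in}.$$

Let $b\in R_{\rm out}$. It is exposed, because $\zeta_b$ depends only on $R$ and $P_b\not\subseteq R$. We claim that $P_j\not\subseteq\operatorname{cl}P_b$. Otherwise $\operatorname{cl}P_b\supsetneq R$, so $P_b$ is closed by the choice of $j$. Then $b\in R\subseteq P_b$, which is a self-loop. By the claim and (7), the module $Y=\sum_{b\in R_{\rm out}}\mathcal D\zeta_b$ satisfies

$$\langle P_j\rangle\not\subseteq\operatorname{Ch}Y. \tag{8}$$

All parents of nodes in $R_{\rm in}$ lie in $R$. Solving their equations (6) shows that $\zeta_j$ equals the class of $\sum_{a\in R_{\rm in}}\tau_ah_a$ modulo $Y$, for some $\tau_a\in\mathbb F$. The coefficient $\tau_j$ is a ratio of principal minors of $I-g$, so it is nonzero.

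Choose $e\in P_j$ with $\partial_e\zeta_j=0$, and set

$$x=\partial_e\sum_{a\in R_{\rm in}}\tau_ah_a\in M .$$

Its component $x_j$ is nonzero, and its class lies in $Y$. Thus $\mathcal Dx/(\mathcal Dx\cap N)$ embeds in $Y$. If $\mathcal Dx\cap N$ projected to zero in $M_j$, this quotient would map onto $\mathcal Dx_j$, contradicting (F1) and (8).

Hence some element of $N$ is supported on $R_{\rm in}$ and has a nonzero component at $j$. Lemma 7 gives $a\in R_{\rm in}$ such that $P_a$ is closed and contains $P_j$. Then $P_a\supseteq R$. We have $a\ne j$ because $P_j$ is not closed. So $a\in R\subseteq P_a$, again a self-loop. Every parent set is therefore closed.

Now let $v$ be a non-root. The class of $h_v$ is $\zeta_v-\sum_{b\in P_v}g_{vb}\zeta_b$. By (7), each $\zeta_b$ here depends only on $P_b$, which omits $b\in P_v$. The element $\zeta_v$ is zero if $v\in O$. Otherwise it depends only on $P_c\not\supseteq P_v$, for a revealing edge $v\to c$. So the characteristic variety of $M_v/(N\cap M_v)$ does not contain $\langle P_v\rangle$, and $N\cap M_v\ne0$. □

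### A.5 Counting mechanisms

Let $\Sigma_v'$ be the span of the $dz_k'$ with $k\in\mathrm{pa}'(v)$. Its dimension is the in-degree of $v$ in $G'$.

**Lemma 9.** *The profile of $G'$ is at least that of $G$. If they are equal, the nonzero spaces $\Sigma_v'$ and the nonzero spaces $\langle P_v\rangle$ form the same multiset.*

*Proof.* Define $h_v'$ and $g'$ for the second model as before. Then $\dot z_v'=h_v'+\dot\ell_v+\sum_kg_{vk}'\dot z_k'$. The module $\Lambda=\sum_v\mathcal D\dot\ell_v$ is finite-dimensional over $\mathbb F$, because second $u$-derivatives annihilate each $\dot\ell_v$. Thus $\operatorname{Ch}\Lambda\subseteq\{0\}$.

For each non-root $v$ of $G'$, let $M_v'$ be the module $\mathcal D_{\mathrm{pa}'(v)}$ formed in the coordinates $z'$. It maps onto $\mathcal Dh_v'$. Since $I-g'$ is invertible and $z_i'=z_i$, the image of the resulting map

$$\Pi:\ \Lambda\oplus\bigoplus_vM_v'\longrightarrow\mathbb F^\Delta$$

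contains $N$. Put

$$M'_{\le r}=\Lambda\oplus\bigoplus_{\dim\Sigma'_v\le r}M_v',\qquad J_r=\Pi^{-1}\Big(\bigoplus_{|P_v|\le r}(N\cap M_v)\Big).$$

Trivially $J_K\subseteq M'_{\le K}$. Suppose that $J_r\subseteq M'_{\le r}$ for some $r\ge1$. We have $J_r/J_{r-1}\cong\bigoplus_{|P_v|=r}(N\cap M_v)$. Lemma 8 and (F1) give, for every $r$-dimensional subspace $\Sigma$,

$$\#\{v:\Sigma_v'=\Sigma\}\ \ge\ \operatorname{mult}_\Sigma J_r\ =\ \operatorname{mult}_\Sigma J_{r-1}+\#\{v:\langle P_v\rangle=\Sigma\}.$$

Summing over $\Sigma$ gives $n_r(G')\ge n_r(G)$.

If these counts are equal, the multisets agree in dimension $r$ and every $\operatorname{mult}_\Sigma J_{r-1}$ vanishes. By (F1), $J_{r-1}$ then projects to zero in each $M_v'$ with $\dim\Sigma_v'=r$. So $J_{r-1}\subseteq M'_{\le r-1}$. Descending induction proves both claims. □

### A.6 From subspaces to graphs

Assume now that the profiles are equal. Every latent node has a child, so Lemma 9 shows that the latent differentials of the two models span the same space. Hence $d'=d$ and $\Gamma'_{[d]}=C\Gamma_{[d]}$ for an invertible real matrix $C=(c_{ka})$.

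Let $\mathcal P$ be the family of nonempty parent sets of $G$. Define $P_v'\in\mathcal P\cup\{\varnothing\}$ by $\Sigma_v'=\langle P_v'\rangle$. For latent $k$, let $Q_k'$ be the intersection of all $S\in\mathcal P$ with $dz_k'\in\langle S\rangle$. Then $z_k'$ is a series in $z_{Q_k'}$, and $f_v'(z')$ is a series in $z_{P_v'}$. The edges of the two graphs are given by

$$a\to v\text{ in }G\iff Q_a\subseteq P_v,\qquad k\to v\text{ in }G'\iff Q_k'\subseteq P_v'. \tag{9}$$

The $P_v'$ and the $P_v$ form the same multiset. So do the $Q_k'$ and the $Q_a$. To see this, note that the dimension of any intersection of the spaces $\langle S\rangle$, $S\in\mathcal P$, counts both the $dz_a$ and the $dz_k'$ lying in it. Inclusion–exclusion then equates the numbers lying in exactly a given subfamily.

**Lemma 10.** *For measurements, $P_i\subseteq P_i'$. If $c_{ka}\ne0$, then each of $P_a$ and $Q_a$ is contained in $P_k'$ or in $Q_k'$.*

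*Proof.* Suppose that a series $\ell(z)+\sum_vt_vf_v(z_{P_v})$, with $\ell$ linear and $t_v$ real, lies in $\mathbb R[[z_S]]+\mathbb R[[z_{S'}]]$. Let $t_v\ne0$, and suppose that $P_v$ is contained in neither $S$ nor $S'$. Each monomial of degree at least two with support $P_v$ then gives a linear relation among the corresponding coefficients of the $f_b$ with $P_b\supseteq P_v$. All these relations have the same nonzero weight vector $(t_b)$. Taking as many monomials as there are such $b$ produces a singular square matrix with algebraically independent entries, which is impossible.

Thus $P_v\subseteq S$ or $P_v\subseteq S'$ whenever $t_v\ne0$. It follows that $\ell$ involves only variables in $S\cup S'$.

Substitute $u_a=z_a-f_a$ in (5). Applying the observation to $f_i-\ell_i=f_i'$ gives $P_i\subseteq P_i'$. Applying it to

$$\sum_ac_{ka}(z_a-f_a)=z_k'-f_k' \tag{10}$$

gives the claim for $P_a$, and shows that $a\in P_k'\cup Q_k'$. Whichever of these two sets contains $a$ is an intersection of parent sets, so it contains $Q_a$. □

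*Proof of Theorem 2.* Lemma 9 gives the inequality. In the case of equality, use a nonzero term of $\det C$ to relabel $G'$ so that every $c_{aa}\ne0$. We claim that

$$2^{|P_a|}+2^{|Q_a|}\le2^{|P_a'|}+2^{|Q_a'|}, \tag{11}$$

with equality only if $\{P_a,Q_a\}=\{P_a',Q_a'\}$.

This is clear if one of $P_a,Q_a$ lies in $P_a'$ and the other in $Q_a'$. Otherwise $P_a\ne\varnothing$, and Lemma 10 places both in the same set. Neither contains the other, because $a$ is visible and $a\in Q_a\setminus P_a$. Their union is then larger than either, and (11) is strict.

Sum (11) over latent nodes, and add $2^{|P_i|}\le2^{|P_i'|}$ over measurements. The totals agree because the multisets agree. So $P_i'=P_i$, and each pair $(P_a',Q_a')$ equals $(P_a,Q_a)$ or its swap.

Over the swapped nodes, the $P_a$ and the $Q_a$ must form the same multiset. Each swapped $a$ therefore has a swapped $b$ with $a\in Q_a=P_b$. If any node is swapped, $G$ has a directed cycle. For acyclic $G$ no node is swapped, and (9) gives $G'=G$. □

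### A.7 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Proposition 1 gives $\Theta'=\Theta$. Pass to the core model by Lemma 6 and drop the superscript $\circ$. Lemma 9, applied at a free point, gives the profile inequality. Isomorphic graphs have equal profiles.

Suppose conversely that the profiles are equal, and use the notation of Appendix A.6. Let $T$ map the latent solution of the first model at input $u\in\mathbb R^d$ to that of the second at input $Cu$. It is a bi-Lipschitz diffeomorphism, and (10) holds on all of $\mathbb R^d$ with $z'=T(z)$.

*The parent spaces agree globally.* Fix a node $v$ of $G'$. For each $S\subseteq[d]$ of size $|\mathrm{pa}'(v)|$, consider the set of points where $\partial_eT_k=0$ for all $k\in\mathrm{pa}'(v)$ and $e\notin S$. These finitely many sets are topologically closed. They are disjoint because $DT$ is invertible. By Lemma 9 they cover the free points, and hence they cover $\mathbb R^d$. By connectedness, one of them is all of $\mathbb R^d$. Thus, globally, $f_v'\circ T$ depends only on $z_{P_v'}$ and $T_k$ depends only on $z_{Q_k'}$.

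*The graphs agree.* Take a sequence of points along which all first derivatives of $f$ tend to zero. Along a subsequence, $DT$ converges to a matrix $J$. It is invertible because $T$ is bi-Lipschitz. Relabel $G'$ so that every $J_{aa}\ne0$.

Then $a\in Q_a'$, so $Q_a\subseteq Q_a'$. Since the multisets agree, $Q_a=Q_a'$. Also $a\notin P_a'$, since otherwise $Q_a'=Q_a\subseteq P_a'$ and (9) would give a self-loop. Differentiating (10) for $k=a$ in $z_a$ and passing to the limit now gives $c_{aa}=J_{aa}\ne0$.

By Lemma 10, $P_a\subseteq P_a'$ or $P_a\subseteq Q_a$. In a core, the second inclusion forces $P_a=\varnothing$. Hence $P_v\subseteq P_v'$ for every node, and equality follows from the multisets. By (9), $G'=G$. This proves part 1.

*The variables.* By (4), we may realize the first model with $\varepsilon=A\xi'$. Write $\xi'=(\xi_w',\xi_y')$. Both models then have measurement vector $\Theta(W+\xi_w')+\xi_y'$. Their latent inputs are $\Gamma_{[d]}(W+\xi_w')$ and $C\Gamma_{[d]}(W+\xi_w')$. So $Z'=T(Z)$, which proves part 2.

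*Sufficiency in part 3.* Suppose that no node interferes with $j$, and let $c_{jb}\ne0$ with $b\ne j$. Lemma 10 and the failure of (b) give $b\in P_j$. The failure of (c) then gives $P_b\subseteq P_j$. By (10), $T_j-c_{jj}z_j$ depends only on $z_{P_j}$. It also depends only on $z_{Q_j}$. These index sets are disjoint because (a) fails, so the function is constant.

*Necessity in part 3.* Suppose that $b$ interferes with $j$, and write $u_b=z_b-f_b$. Choose

$$\psi=\begin{cases}z_b&\text{in case (a), or in case (b) with }P_b\subseteq P_j,\\ z_b-f_b&\text{in case (b) with }P_b\subseteq Q_j,\\ f_b&\text{in case (c).}\end{cases}$$

In each case $\psi$ is a smooth Lipschitz function of $z_{Q_j}$. It also has the form $\varphi(z_{P_j})+\kappa u_b$, with $\varphi$ smooth and Lipschitz and $\kappa$ constant.

Replace $Z_j$ by $Z_j+t\psi(Z)$. For small $t\ne0$, this is a diffeomorphism of the coordinates in $Q_j$, so every child of $j$ can undo it. The equation for $j$ has the new mechanism $f_j+t\varphi$ and the new input $u_j+t\kappa u_b$. The derivative bounds change by $O(t)$, and the inputs undergo an invertible linear map. Hence (A1)–(A4), the graph and $(X,W)$ are preserved. The new variable is not an affine function of any single old coordinate, where in case (c) we use that $f_b$ is not affine. □

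*Proof of Corollary 4.* By Lemma 6, every law generated on $G$ is generated on $G^\circ$. The converse holds because $G^\circ$ is a subgraph of $G$ on the same nodes. So isomorphic cores give the same set of laws.

Suppose that the sets of laws agree. Generic models exist on both graphs, by Lemma 5 and the bound on the numbers of latent nodes. The law of a generic model on either graph is generated on the core of the other. Applying Theorem 3 in both directions shows that the cores have equal profiles, and hence are isomorphic. The same two applications prove the last assertion. □
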